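# Near-cubic extended formulations of (k, l)-sparsity matroids of simple graphs for k < l < 3k/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $k<l<2k$, the best known extended formulations of the $(k,l)$-sparsity matroid of a graph with $n$ vertices and $m$ edges have size $O(m^2)$, which is quartic in $n$ for dense graphs. This note gives formulations of size $O(n^3+nm\log n)$ for simple graphs and fixed integers $k<l<3k/2$. A corresponding bound holds for all $(k,l)$-lower-truncated transversal polymatroids with $k<l\le 4k/3$. For fixed $3k/2\le l<2k$ we obtain no better upper bound, and prove instead that symmetric formulations for the complete graph need $\Omega(n^4)$ inequalities.

**Keywords:** matroid; extension complexity; lower truncation; sparsity; symmetric formulation

## 1. Introduction

An extended formulation of a polyhedron $P$ is a linear system whose solution set projects onto $P$. Its size is the number of its inequalities, and the least possible size is the extension complexity $\mathrm{xc}(P)$. Rothvoß [14] showed that matroid polytopes may have exponential extension complexity. For the classes known to have polynomial formulations, the next problem is to find the right exponent.

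Martin [11] gave a formulation of size $O(|V||E|)$ for the graphic matroid of a graph $(V,E)$. For the $(k,l)$-sparsity matroid, Iwata et al. [8] obtained size $O(|V||E|)$ when $l\le k$ and $O(|V|^2|E|)$ when $k<l<2k$. The second bound was lowered to $O(|E|(|V|+|E|))$ by Conforti et al. [2] and by Imai, Imai and Hiraishi [7]. The latter paper treats the $(k,l)$-lower-truncated transversal polymatroid [6] of any bipartite graph $(U,W;A)$, with bounds $O(|W||A|)$ for $l\le k$ and $O(|U||A|)$ in general. All these formulations use one copy of a flow or orientation system for each possible root of a violated vertex set. A vertex suffices as a root when $l\le k$. For $l>k$ they use an edge or a pair of vertices, so that their size on $K_n$ jumps from order $n^3$ to order $n^4$.

This note shows that the jump can be avoided for a range of $l>k$. We keep single vertices as roots, and average over several roots in the same set. For $k<l\le 4k/3$, every lower-truncated transversal polymatroid has extension complexity
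$$O(|W|^3+|W||A|\log|W|)$$
(Theorem 3.5). For sparsity matroids of simple graphs, the bound $O(|V|^3+|V||E|\log|V|)$ holds for all fixed $k<l<3k/2$ (Theorem 4.1). In these ranges, this improves Theorems 3.3, 3.6 and 4.1 of [7] whenever the ground set grows faster than $|W|^{3/2}$, respectively $|V|^{3/2}$.

Two lower bounds complement this. For fixed $k<l<3k/2$, the polytope on $K_n$ is at least as hard as a spanning tree polytope on $\Omega(n)$ vertices (Theorem 5.1). Hence the near-cubic lower bound of Pelleriti and Pokutta [12] applies to it. For $3k/2\le l<2k$ and large $n$, every symmetric formulation has at least $\binom n4$ inequalities (Theorem 5.2). This range includes the planar rigidity matroid, whose unrestricted extension complexity we do not settle.

## 2. Lower-truncated polymatroids and covers

Let $G=(U,W;A)$ be a bipartite graph. Write $\Gamma(X)\subseteq W$ for the set of neighbours of $X\subseteq U$, and assume that $|\Gamma(e)|\ge2$ for each $e\in U$. For $K\subseteq W$, put $U[K]=\{e\in U\mid \Gamma(e)\subseteq K\}$. For a vector $z$ we write $z(X)=\sum_{e\in X}z(e)$.

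Let $l>0$, and let $w\in\mathbb R^W$ satisfy $w(v)>l/2$ for all $v$. The function $\rho_w(X)=w(\Gamma(X))-l$ is monotone, submodular and positive on nonempty sets. By Edmonds [4], the polytope
$$P(\rho_w)=\{z\ge0\mid z(X)\le\rho_w(X)\ \ (\emptyset\ne X\subseteq U)\}$$
is a polymatroid. Since $w(K)>l$ whenever $|K|\ge2$, we also have
$$P(\rho_w)=\{z\ge0\mid z(U[K])\le w(K)-l\ \ (K\subseteq W,\ |K|\ge2)\}.\tag{1}$$

A *cover* of $D\subseteq U$ is a family $\mathcal K$ of subsets of $W$, each of size at least two, with $D\subseteq\bigcup_{K\in\mathcal K}U[K]$. Its *cost* is $\sum_{K\in\mathcal K}(w(K)-l)$. The rank of $D$ in $P(\rho_w)$ is the minimum of $\sum_i\rho_w(D_i)$ over partitions of $D$ into nonempty sets [4], [15, Chapter 48]. This equals the minimum cost of a cover of $D$. The greedy algorithm therefore gives the following.

**Lemma 2.1 (Edmonds [4]):** *For every chain of subsets of $U$, there is $z\in P(\rho_w)$ such that, for each $D$ in the chain, $z(D)$ is the minimum cost of a cover of $D$.*

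Call a cover of $D$ *reduced* if it has minimum cost and, subject to this, as few members as possible. The next lemma uses the merging argument familiar from planar rigidity [10].

**Lemma 2.2:** *Suppose that $w(v)\ge 2l/3$ for all $v\in W$, and let $\mathcal K$ be a reduced cover of $D$.*

1. *Two distinct members share at most one vertex.*
2. *There are no three distinct members $K_1,K_2,K_3$ with distinct vertices $u\in K_1\cap K_2$, $v\in K_1\cap K_3$ and $a\in K_2\cap K_3$.*
3. *If $a\in K\in\mathcal K$, then $a\in\Gamma(e)\subseteq K$ for some $e\in D$.*

**Proof:** Replacing two members $K,K'$ by their union changes the cost by $l-w(K\cap K')$. This is negative if $|K\cap K'|\ge2$, which proves part 1.

Replacing three members as in part 2 by their union changes the cost by at most $2l-w(u)-w(v)-w(a)\le0$. It also reduces the number of members, which is impossible.

Suppose that part 3 fails for $a$ and $K$. If $D\cap U[K]$ is empty, delete $K$. Otherwise $|K-a|\ge2$, and we replace $K$ by $K-a$. In both cases we obtain a cheaper cover. ■

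We use Martin's dualization [11] (see also [2, Proposition 1]) in the following form.

**Lemma 2.3:** *Let $C=\{y\mid By\ge0,\ B'y=0\}$, where $B$ has $N$ rows, and let $\varphi_x$ be a row vector depending affinely on $x$. Then $\{x\mid \varphi_xy\ge0\text{ for all }y\in C\}$ has an extended formulation of size $N$.*

**Proof:** By Farkas' lemma, the system $\varphi_x=\mu B+\mu'B'$, $\mu\ge0$ is such a formulation. ■

## 3. Averaged roots and lower-truncated transversal polymatroids

Let $k<l$ be positive integers, and let $d$ be the minimum degree of a vertex of $U$ in $G$. As in [7], assume that $dk>l$, so that $d\ge2$. Put $\gamma_{k,l}(X)=k|\Gamma(X)|-l$. The $(k,l)$-lower-truncated transversal polymatroid is
$$P(\gamma_{k,l})=\{x\ge0\mid x(X)\le\gamma_{k,l}(X)\ \ (\emptyset\ne X\subseteq U)\}.$$
Adding the inequalities $x\le1_U$ gives the independence polytope of the lower-truncated transversal matroid $M(G;k,l)$.

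Until Corollary 3.6 we assume $l<2k$. By (1), $P(\gamma_{k,l})$ is then described by $x\ge0$ and
$$x(U[S])\le k|S|-l\qquad(S\subseteq W,\ |S|\ge2).\tag{2}$$

Fix a nonempty set $R\subseteq W$ of roots and an integer $s\ge2$. We first enforce (2) for the sets $S$ that contain exactly $s$ roots.

For each two-element set $\{a,v\}\subseteq W$ meeting $R$, add to $U$ a new element $av$ with $\Gamma(av)=\{a,v\}$. Denote the enlarged ground set by $U^R$. Vectors on $U$ are extended to $U^R$ by zeros.

Consider tuples $(y^a)_{a\in R}$ of nonnegative vectors $y^a\in\mathbb R^{W\cup U^R}$, and write
$$y=\frac1s\sum_{a\in R}y^a .$$
Let $C(R,s)$ be the cone of those tuples which satisfy, for every $a\in R$,
$$y^a(e)\le y^a(v)\qquad(e\in U^R,\ v\in\Gamma(e)),\tag{3}$$
$$y^a(e)\le y(e)\qquad(e\in U^R),\quad\text{with equality if }a\in\Gamma(e),\tag{4}$$
$$y^a(a)=y(a),\qquad y^a(v)=y(av)\quad(v\in W-a).\tag{5}$$
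As in the method of Sherali and Adams [16], $y$ stands for the incidence vector of a subgraph and $y^a$ for its product with the variable of $a$.

We write $\langle z,y\rangle=\sum_{e\in U^R}z(e)y(e)$ and define
$$T(y)=k\,y(W)-\frac ls\,y(R),$$
$$Q(R,s)=\{x\in\mathbb R^U\mid \langle x,y\rangle\le T(y)\text{ for every tuple in }C(R,s)\}.$$

**Lemma 3.1:** *$Q(R,s)$ has an extended formulation of size $O(|R||A|+|R|^2|W|)$. Every $x\in Q(R,s)$ satisfies (2) for all $S$ with $|S\cap R|=s$.*

**Proof:** The enlarged bipartite graph has at most $|A|+2|R||W|$ edges. Each root thus contributes $O(|A|+|R||W|)$ inequalities to $C(R,s)$, and Lemma 2.3 gives the bound.

Let $|S\cap R|=s$, and let $\chi$ be the incidence vector of $S\cup U^R[S]$. Put $y^a=\chi$ for $a\in S\cap R$ and $y^a=0$ for the other roots. Then $y=\chi$, and (3)–(5) hold. For this tuple, $\langle x,y\rangle\le T(y)$ is inequality (2). ■

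The main point is that $Q(R,s)$ contains $P(\gamma_{k,l})$ when $l<3k/2$ and $s$ is large enough. We prove this by a comparison with a second polymatroid, in which the roots have weight $2l/3$.

Assume $l<3k/2$ and fix a tuple in $C(R,s)$. For $c\in\{2l/3,\,k\}$, let $w_c$ be equal to $c$ on $R$ and to $k$ on $W-R$. We regard $P(\rho_{w_c})$ as a polymatroid on $U^R$. For $t\ge0$, put
$$D_t=\{e\in U^R\mid y(e)>t\}.$$
Choose a cover $\mathcal K_t$ of $D_t$ that is reduced with respect to $w_{2l/3}$, the choice depending only on the set $D_t$. Since $k>2l/3$, Lemma 2.2 applies to $\mathcal K_t$.

Let $n_a(t)$ be the number of members of $\mathcal K_t$ containing $a$. This is a step function which vanishes for large $t$. Define
$$n_a=\int_0^\infty n_a(t)\,dt,\qquad \Delta=\sum_{a\in R}\bigl(y(a)-n_a\bigr).$$
The same covers, and hence the same $\Delta$, are used for both values of $c$.

**Lemma 3.2:** *For $c\in\{2l/3,\,k\}$ and $z\in P(\rho_{w_c})$,*
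$$\langle z,y\rangle\le T(y)-(k-c)\,y(R)+\frac{l-c}{s}\,\Delta .$$

**Proof:** Fix $a\in R$ and $t\ge0$, and put
$$D=\{e\in U^R\mid y^a(e)>t\},\qquad Z=\{a\}\cup\{v\in W\mid y^a(v)>t\}.$$
By (3), $\Gamma(e)\subseteq Z$ for each $e\in D$. We claim that the sets $K\cap Z$ with $a\in K\in\mathcal K_t$ form a cover of $D$.

First, let $a\in K\in\mathcal K_t$. Part 3 of Lemma 2.2 gives $e\in D_t$ with $a\in\Gamma(e)\subseteq K$. The equality in (4) shows that $e\in D$. Hence $\Gamma(e)\subseteq K\cap Z$, and so $|K\cap Z|\ge2$.

Next, let $e\in D$. By (4) we have $e\in D_t$, so $\Gamma(e)\subseteq K$ for some $K\in\mathcal K_t$. Suppose that $a\notin K$, and take distinct $u,v\in\Gamma(e)$. By (5) and (3),
$$y(au)=y^a(u)\ge y^a(e)>t,$$
and likewise $y(av)>t$. Thus $\mathcal K_t$ has members $K_u\supseteq\{a,u\}$ and $K_v\supseteq\{a,v\}$, both different from $K$. If $K_u=K_v$, this contradicts part 1 of Lemma 2.2. If $K_u\ne K_v$, it contradicts part 2. Therefore $a\in K$, which proves the claim.

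By part 1 of Lemma 2.2, the sets of this cover pairwise meet only in $a$. Using (1), we get
$$z(D)\le\sum_{K\in\mathcal K_t:\,a\in K}\bigl(w_c(K\cap Z)-l\bigr)\le w_c(Z-a)-(l-c)\,n_a(t).$$
Integrating over $t\ge0$ and using $y^a(a)=y(a)$ yields
$$\begin{aligned}
\langle z,y^a\rangle&\le\sum_{v\ne a}w_c(v)y^a(v)-(l-c)\,n_a\\
&=\sum_{v\in W}w_c(v)y^a(v)-l\,y(a)+(l-c)\bigl(y(a)-n_a\bigr).
\end{aligned}$$
Sum over $a\in R$ and divide by $s$. Since $\sum_vw_c(v)y(v)=k\,y(W)-(k-c)\,y(R)$, the lemma follows. ■

**Lemma 3.3:** *If $k<l<3k/2$ and $s(3k-2l)\ge l$, then $P(\gamma_{k,l})\subseteq Q(R,s)$.*

**Proof:** Let $x\in P(\gamma_{k,l})$ and fix a tuple in $C(R,s)$. By (1) and (2), the extension of $x$ by zeros lies in $P(\rho_{w_k})$. Lemma 3.2 with $c=k$ gives
$$\langle x,y\rangle\le T(y)+\frac{l-k}{s}\,\Delta.\tag{6}$$

Now let $c=2l/3$. By Lemma 2.1, there is $z\in P(\rho_{w_c})$ with $z(D_t)=\sum_{K\in\mathcal K_t}(w_c(K)-l)$ for all $t\ge0$. Since $\mathcal K_t$ covers $D_t$,
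$$x(D_t)\le\sum_{K\in\mathcal K_t}(k|K|-l)=z(D_t)+(k-c)\sum_{a\in R}n_a(t).$$
Integration gives $\langle x,y\rangle\le\langle z,y\rangle+(k-c)\sum_{a\in R}n_a$. Applying Lemma 3.2 to $z$, we obtain
$$\langle x,y\rangle\le T(y)-(k-c)\Delta+\frac{l-c}{s}\Delta=T(y)-\frac{s(3k-2l)-l}{3s}\,\Delta.\tag{7}$$

The inequality $\langle x,y\rangle\le T(y)$ follows from (6) if $\Delta\le0$, and from (7) if $\Delta\ge0$. ■

It remains to choose the root sets. For $k<l<3k/2$, put
$$s_0=\left\lceil\frac{l}{3k-2l}\right\rceil .$$
Note that $2\le s_0\le l$. The constants implied in the following bounds are absolute.

**Theorem 3.4:** *Let $k<l<3k/2$. There is a polyhedron $Q\supseteq P(\gamma_{k,l})$ whose points satisfy (2) for all $S$ with $|S|\ge s_0$, and for which*
$$\mathrm{xc}(Q)=O\bigl(s_0(|W|^3+|W||A|\log|W|)\bigr).$$

**Proof:** Split $W$ into two parts whose sizes differ by at most one, and continue recursively down to singletons. Let $\mathcal R$ be the family of all sets obtained, including $W$. The sets at depth $i$ are disjoint and have size at most $\lceil|W|/2^i\rceil$. Hence
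$$\sum_{R\in\mathcal R}|R|=O(|W|\log|W|),\qquad\sum_{R\in\mathcal R}|R|^2=O(|W|^2).$$
Let $Q$ be the intersection of the $Q(R,s)$ over $R\in\mathcal R$ and $s_0\le s\le2s_0-2$. Lemma 3.3 gives $Q\supseteq P(\gamma_{k,l})$, and Lemma 3.1 gives the size bound.

Let $|S|\ge s_0$, and take a minimal $R\in\mathcal R$ with $|S\cap R|\ge s_0$. Then $R$ is not a singleton, and each of its two parts contains at most $s_0-1$ vertices of $S$. Thus $|S\cap R|\le2s_0-2$, and Lemma 3.1 shows that (2) holds on $Q$. ■

**Theorem 3.5:** *If $k<l\le\frac{3d+6}{2d+5}\,k$, then $P(\gamma_{k,l})$ and the independence polytope of $M(G;k,l)$ have extension complexity*
$$O\bigl(s_0(|W|^3+|W||A|\log|W|)\bigr).$$
*In particular, both have extension complexity $O(|W|^3+|W||A|\log|W|)$ whenever $k<l\le4k/3$.*

**Proof:** The hypothesis gives $l\le(d+2)(3k-2l)$, so $l<3k/2$ and $s_0\le d+2$. We add to Theorem 3.4 the inequalities $x\ge0$, and the inequalities (2) for which $|S|\le d+1$ and $U[S]\neq\emptyset$. Each such $S$ consists of a set $\Gamma(e)$ and at most one further vertex, so there are at most $|U||W|$ of them. The remaining inequalities (2) with $|S|<s_0$ have $U[S]=\emptyset$ and hold trivially. For the matroid, we also add $x\le1_U$.

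If $l\le4k/3$, the hypothesis holds because $d\ge2$, and $s_0\le4$. ■

Larger values of $l$ can be treated by fixing some vertices in advance.

**Corollary 3.6:** *If $(j+1)k<l\le(j+\frac43)k$ for an integer $j\ge0$, and $dk>l$, then*
$$\mathrm{xc}(P(\gamma_{k,l}))=O\bigl(|W|^{j+3}+|W|^{j+1}|A|\log|W|\bigr).$$

**Proof:** Here $d\ge j+2$. For a $j$-element set $J\subseteq W$ and nonempty $X\subseteq U$,
$$k|\Gamma(X)-J|-(l-jk)\ge k|\Gamma(X)|-l,$$
with equality when $J\subseteq\Gamma(X)$. Thus $P(\gamma_{k,l})$ is the intersection, over all such $J$, of the $(k,l-jk)$-lower-truncated transversal polymatroids of $G-J$. In each $G-J$ the vertices of $U$ have degree at least two, and $k<l-jk\le4k/3$. Apply Theorem 3.5 to each of them. ■

## 4. Sparsity matroids

Let $G'=(V,E)$ be a loopless graph and let $k<l<2k$. A set $F\subseteq E$ is *sparse* if $|F\cap E[S]|\le k|S|-l$ for all $S\subseteq V$ with $|S|\ge2$. The sparse sets are the independent sets of the $(k,l)$-sparsity matroid. This is $M(G;k,l)$ for the incidence graph $G$ of $G'$, in which $U=E$, $W=V$ and $|A|=2|E|$. We denote its independence polytope by $P_{k,l}(G')$.

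Theorem 3.5 covers $k<l\le4k/3$, with parallel edges allowed. For simple graphs the range is larger.

**Theorem 4.1:** *Let $G'=(V,E)$ be a simple graph and let $k<l<3k/2$. Then*
$$\mathrm{xc}(P_{k,l}(G'))=O\!\left(\frac{l}{3k-2l}\bigl(|V|^3+|V||E|\log|V|\bigr)\right).$$
*The same bound holds for the base polytope.*

**Proof:** The convex function $t\mapsto\binom t2-kt+l$ takes the value $l-2k+1\le0$ at $t=2$ and at $t=2k-1$. As $G'$ is simple, the inequalities $x\le1_E$ therefore imply (2) for $2\le|S|\le2k-1$. Since $s_0\le l\le2k-1$, the polyhedron $Q$ of Theorem 3.4 satisfies
$$P_{k,l}(G')=Q\cap[0,1]^E .$$
The base polytope is a face of $P_{k,l}(G')$. ■

For example, the $(3,4)$-, $(4,5)$-, $(5,6)$- and $(5,7)$-sparsity matroids of $K_n$ have formulations of size $O(n^3\log n)$, where [2,7,8] give $O(n^4)$.

## 5. Lower bounds for complete graphs

Let $k<l<2k$. A *body* is a sparse simple graph with $2k+1$ vertices and $k(2k+1)-l$ edges.

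To see that bodies exist, give each edge of $K_{2k+1}$ the value $\beta=1-l/(k(2k+1))$. The convex function $t\mapsto\beta\binom t2-kt+l$ is nonpositive at $t=2$ and zero at $t=2k+1$. This vector thus lies in $P_{k,l}(K_{2k+1})$, so the matroid has rank $k(2k+1)-l$.

**Theorem 5.1:** *If $k<l\le3k/2$ and $n\ge2kq+1$, then $\mathrm{xc}(P_{k,l}(K_n))$ is at least the extension complexity of the spanning tree polytope of $K_q$.*

**Proof:** Passing to a face, we may assume $n=2kq+1$. Partition the vertices into $\{o\}$ and sets $C_1,\dots,C_q$ of size $2k$, and place a body on each $C_i\cup\{o\}$. Put $c=l-k$, and choose $c$ edges between $C_i$ and $C_j$ for each $i<j$.

Consider the face of $P_{k,l}(K_n)$ on which the body edges have value 1 and all other edges, except the chosen ones, have value 0. Let $\xi(ij)$ be the average value of the chosen edges between $C_i$ and $C_j$. We show that $x\mapsto\xi$ maps this face onto the forest polytope of $K_q$, of which the spanning tree polytope is a face.

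For a nonempty index set $I$ and $S=\{o\}\cup\bigcup_{i\in I}C_i$, inequality (2) reads $\sum_{\{i,j\}\subseteq I}\xi(ij)\le|I|-1$. Thus $\xi$ lies in the forest polytope.

Conversely, take $\xi$ in the forest polytope and give the value $\xi(ij)$ to each chosen edge between $C_i$ and $C_j$. Let $|S|\ge2$ and $I=\{i\mid S\cap C_i\ne\emptyset\}$. If $o\in S$, then
$$x(E[S])\le\sum_{i\in I}\bigl(k|S\cap C_i|-c\bigr)+c(|I|-1)=k|S|-l.$$
If $o\notin S$ and $|I|=1$, then (2) holds because bodies are sparse. If $o\notin S$ and $|I|\ge2$, then
$$x(E[S])\le k|S|-k|I|+c(|I|-1)\le k|S|-(3k-l)\le k|S|-l.$$
Hence $x$ lies in the face. ■

An extension $\pi\colon Q\to P'$ of a polyhedron $P'\subseteq\mathbb R^{E(K_n)}$ is *symmetric* if the symmetric group on $V=V(K_n)$ acts affinely on $Q$ and $\pi$ commutes with this action. The formulation of [7], with one flow for each edge, is symmetric.

The next proof follows the method of Yannakakis [17], in a form with functions of few vertices as in [1]. Pokutta [13] used the same method to prove the bound $\binom n3$ for spanning trees. We need two known facts.

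* **(F1)** For $n\ge17$, a subgroup of the symmetric group on $V$ of index less than $\binom n4$ contains the alternating group on $V-J$ for some $J$ with $|J|\le3$. See [17] and [3, Section 5.2].
* **(F2)** For $X\subseteq V$, let $m_X$ be the function on the $s$-element subsets $S$ of $V$ that equals 1 if $X\subseteq S$ and 0 otherwise. If $3\le s\le n-3$, the functions $m_X$ with $|X|=3$ are linearly independent [5].

**Theorem 5.2:** *Let $3k/2\le l<2k$, $s=2k+1$ and $n\ge16s$. Let $P'\supseteq P_{k,l}(K_n)$ be a polyhedron whose points satisfy (2) for all $S$ with $|S|=s$. Then every symmetric extension of $P'$ has at least $\binom n4$ facets. In particular, for fixed $k,l$ in this range, the smallest symmetric formulation of $P_{k,l}(K_n)$ has size $\Theta(n^4)$.*

**Proof:** We first construct a sparse set $F$ from sixteen bodies. Fix a three-element set $\tau\subseteq V$.

* For each pair in $\tau$, take a body that meets $\tau$ in this pair and has it as an edge.
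* For each $a\in\tau$, take three bodies that meet $\tau$ only in $a$.
* Take four bodies disjoint from $\tau$.

Outside $\tau$, all these bodies are disjoint. Let $F$ be the union of their edge sets.

Since $l\ge k$, the union of two sparse graphs sharing at most one vertex is sparse. It therefore suffices to check the union of the first three bodies, and only for sets $S$ with at least two vertices in each of them. Such a set spans at most $k(|S|+3)-3l\le k|S|-l$ of their edges. Thus $F$ is sparse.

For $|S|=s$, put $\sigma(S)=ks-l-|F\cap E[S]|$. This function vanishes on the vertex set of each body.

Suppose that $\pi\colon Q\to P'$ is a symmetric extension with fewer than $\binom n4$ facets. Scale the facet slack functions $h_i$ on the affine hull of $Q$ so that the group permutes them. By Farkas' lemma, for each $S$ with $|S|=s$ there are nonnegative coefficients with
$$ks-l-\pi(p)(E[S])=\lambda_0(S)+\sum_i\lambda_i(S)h_i(p)\qquad(p\in Q).$$
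After averaging over the group, $\lambda_0$ is constant and $\lambda_{gi}(gS)=\lambda_i(S)$ for every permutation $g$.

The stabilizer of facet $i$ has index less than $\binom n4$. By (F1), there is a three-element set $J_i$ such that $\lambda_i(S)$ depends only on $S\cap J_i$. Choosing $p$ to project to the incidence vector of $F$, we obtain
$$\sigma=\sum_{|J|=3}\ \sum_{I\subseteq J}\mu_{J,I}\,g_{J,I},\qquad\mu_{J,I}\ge0,\tag{8}$$
where $g_{J,I}(S)$ equals 1 if $S\cap J=I$ and 0 otherwise. By inclusion–exclusion,
$$g_{J,I}=\sum_{I\subseteq X\subseteq J}(-1)^{|X-I|}m_X .$$

By (F2), there is a linear functional $L$ with $L(m_\tau)=1$ and $L(m_X)=0$ for every other three-element set $X$. The identity $\sum_{v\notin X}m_{X\cup\{v\}}=(s-|X|)m_X$ shows that $L(m_X)=0$ whenever $|X|\le3$ and $X\not\subseteq\tau$. It also gives
$$L(m_X)=\frac1{s-2}\quad(X\subset\tau,\ |X|=2),\qquad L(m_\emptyset)=\frac6{s(s-1)(s-2)}.$$
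All three pairs in $\tau$ belong to $F$, and $s(s-1)=2ks$. Hence
$$L(\sigma)=\frac{6(ks-l)}{s(s-1)(s-2)}-\frac3{s-2}=-\frac{3l}{ks(s-2)}<0.$$

On the other hand, $L$ is nonnegative on every term of (8). Note that $\mu_{J,I}=0$ whenever some body meets $J$ exactly in $I$. If $I\not\subseteq\tau$, then $L(g_{J,I})=0$. For $I\subseteq\tau$ there are four cases.

* If $I=\emptyset$, one of the last four bodies avoids $J$, so $\mu_{J,I}=0$.
* If $I=\{a\}$, one of the three bodies attached at $a$ avoids $J-a$, so $\mu_{J,I}=0$.
* If $|I|=2$ and $J=\tau$, the body through $I$ shows that $\mu_{J,I}=0$. If $|I|=2$ and $J\ne\tau$, then $L(g_{J,I})=1/(s-2)>0$.
* If $I=\tau$, then $L(g_{J,I})=1$.

Thus $L(\sigma)\ge0$, a contradiction. The matching upper bound $O(n^4)$ is given by [7, Theorem 4.1]. ■

The formulation of $Q(V,2k+1)$ is symmetric, has size $O(n^3)$, and enforces (2) for $|S|=2k+1$. By Lemma 3.3, it contains $P_{k,l}(K_n)$ when $k<l<3k/2$. By Theorem 5.2, it cannot do so for $3k/2\le l<2k$ and large $n$. The ratio $3/2$ is therefore the exact limit of this construction.

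## 6. Concluding remarks

For simple graphs and fixed $k<l<3k/2$, the quartic bound for sparsity matroids can be replaced by $O(n^3\log n)$. The logarithm comes from the choice of root sets in Theorem 3.4, and we do not know whether it is needed. Our bound gives no improvement on $O(|E|^2)$ when $|E|=O(|V|^{3/2})$.

The main remaining case is $3k/2\le l<2k$, which begins with the planar rigidity matroid $(k,l)=(2,3)$. Theorem 5.2 shows that a formulation of size $o(n^4)$ there must break the symmetry of $K_n$. Since breaking symmetry can reduce the size of formulations considerably [9], such a formulation may still exist.
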